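# Optimal Shapes for Nonnegative Kernels: The Price of Unimodality

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimate is a probability density whenever its kernel is one, and the kernel need not be unimodal. The present paper determines, up to constant factors, how much can be lost by requiring that it be. For a square-integrable density $f$ on the line, let $P_n$ be the smallest mean integrated squared error, relative to $\|f\|_2^2$, of any probability kernel at sample size $n$. Let $E_n$ be the same quantity for the Epanechnikov kernel with its best bandwidth. We prove that $E_n\le Cn^4P_n^6$ for an absolute constant $C$, and that this inequality is sharp. For each $n$, the supremum of $E_n/P_n$ over $f$ is of order $n^{2/3}$, and no choice of unimodal shape improves this order. For kernels built from $r$ periodicities, the corresponding order is $n^{4/(r+6)}$. For a fixed density and $2/3\le\alpha\le4/5$, we also find the best exponent of convergence for $E_n$ that is implied by $P_n=O(n^{-\alpha})$. The proofs use inverse theorems for sumsets.

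**Keywords:** Density estimation, kernel shape, Epanechnikov kernel, Bohr set, sumset.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f\in L^2(\mathbb R)$, and put

$$\hat f_n(x):=\frac1n\sum_{i=1}^nK(x-X_i),\qquad J_n(K):=\mathbb E\|\hat f_n-f\|^2,$$

where $\|\cdot\|$ is the $L^2$ norm. Watson and Leadbetter (1963) minimized $J_n$ over all $K\in L^2$. Trosset (1991) added the requirement that $K$ be a probability density and, working with a Sobolev criterion, studied the optimality conditions and the support of the solution. Neither formulation involves a bandwidth: the whole shape of $K$ may depend on $f$ and $n$.

Trosset motivated his constraint by the advice of Silverman (1986) to use kernels that are symmetric, nonnegative and unimodal. Of these three properties he imposed only the second. Symmetry costs nothing, because $J_n$ is convex and invariant under reflection of $K$. What does unimodality cost?

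The classical answer is that it costs nothing either. For a fixed smooth $f$ and a fixed nonnegative shape, the best rate is $n^{-4/5}$ (Rosenblatt, 1956), and the best constant belongs to the kernel

$$e_h(x):=\frac3{4h}\Big(1-\frac{x^2}{h^2}\Big)_+$$

of Epanechnikov (1969). Van Eeden (1985) studied kernel shape for densities with jumps or kinks. The closest earlier work is that of Cline (1990). He considered densities whose characteristic functions behave like a Fourier series times a regularly varying function, and showed that the kernel optimal at each sample size is asymptotically more efficient than any rescaled fixed shape. These are asymptotic results for particular classes of densities. We know of no earlier sharp comparison with the constrained optimum that holds for every $f$ and $n$.

Henceforth a *kernel* is a square-integrable probability density. Define

$$P_n(f):=\inf_K\frac{J_n(K)}{\|f\|^2},\qquad E_n(f):=\inf_{h>0}\frac{J_n(e_h)}{\|f\|^2}.$$

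Our first result is that

$$n^{4/5}E_n(f)\le C\,\big(n^{4/5}P_n(f)\big)^6\qquad\text{for all } f \text{ and } n. \tag{1.1}$$

This is attained, up to a constant, at every order of magnitude of $P_n$ between $n^{-4/5}$ and $n^{-2/3}$. It follows that $\sup_fE_n/P_n$ is of order $n^{2/3}$. The same is true with the best unimodal kernel in place of $e_h$.

The exponent has a simple source. If $f$ oscillates with a short period, then a kernel shaped like a comb can smooth separately in position and in phase. It then achieves the bivariate rate $n^{-2/3}$ at sample sizes too small for a unimodal kernel to resolve the oscillation. Inequality (1.1) shows that no other device does better.

This suggests admitting several periodicities. Write $\langle u\rangle$ for the distance from $u$ to the nearest integer. A *comb of rank $r$*, known in additive combinatorics as a Bohr set, is a set

$$S=\{x:\ |x|\le h,\ \langle\omega_jx\rangle\le\rho_j\ \text{ for }j=1,\dots,r\}, \tag{1.2}$$

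where $h>0$, $\omega_j\in\mathbb R$ and $0<\rho_j\le1/2$. A kernel has *rank $r$* if each level set $\{K>y\}$, $y>0$, is null or agrees almost everywhere with a comb of rank $r$. Zero frequencies are allowed, so these classes increase with $r$. The kernels of rank $0$ are the symmetric unimodal ones. Let $R_n^r(f)$ be the infimum of $J_n(K)/\|f\|^2$ over kernels of rank $r$. We prove the sharp inequality

$$R_n^r\le C_r\,P_n\,(n^4P_n^5)^{1/(r+1)}, \tag{1.3}$$

and deduce that $\sup_fR_n^r/P_n$ is of order $n^{4/(r+6)}$.

The densities that attain these bounds depend on $n$. Section 5 therefore considers a fixed density. If $2/3\le\alpha\le4/5$ and $P_n=O(n^{-\alpha})$, then

$$E_n=O\big(n^{-(24\alpha-16)/(25\alpha-16)}\big),$$

and this cannot be improved by any prescribed factor tending to zero.

Our method is to study sums of level sets of the characteristic function of $K$. This device comes from the theory of concentration functions (Halász, 1977). It was combined with an inverse theorem of Freiman type by Nguyen and Vu (2011), whose theorem we use for $r\ge1$.

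## 2 The Unimodal Problem

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $r$, and $a\asymp b$ if also $b\lesssim a$. Lebesgue measure is $|S|$, and $U_S$ is the uniform density on $S$. Let

$$\Phi_K(t):=\int e^{2\pi itx}K(x)\,dx,\qquad \mu(dt):=|\Phi_f(t)|^2dt .$$

The measure $\mu$ has mass $\|f\|^2$ and is dominated by Lebesgue measure. All of our relative risks are invariant under rescaling of $f$, so we may assume $\|f\|=1$ when convenient. It is easier to work with

$$G_n(K):=B(K)+\frac{\|K\|^2}{n},\qquad B(K):=\int|1-\Phi_K|^2d\mu,$$

than with $J_n$.

**Lemma 2.1** *For all $f$, $K$ and $n$, we have $J_n(K)\le G_n(K)\le6J_n(K)$.*

**Proof.** Put $\psi=|\Phi_f|^2$. By Parseval's formula,

$$J_n(K)=\int\Big\{|1-\Phi_K|^2\psi+\frac1n|\Phi_K|^2(1-\psi)\Big\}dt .$$

Hence $0\le G_n-J_n\le\|f\|^2/n$. The integrand is at least $\psi(1-\psi)/n$. The sharp Hausdorff–Young inequality (Beckner, 1975) and Hölder's inequality give

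$$\int\psi^2\le\frac4{3\sqrt3}\|f\|_{4/3}^4\le\frac45\|f\|^2 .$$

Thus $J_n\ge\|f\|^2/(5n)$, and the result follows. □

Since $1-\Phi_{e_h}(t)\asymp\min(1,h^2t^2)$ and $\|e_h\|^2=3/(5h)$, we have

$$G_n(e_h)\asymp\int\min(1,h^4t^4)\,d\mu+\frac1{nh}. \tag{2.1}$$

Also $G_n(e_h)\to\|f\|^2$ as $h\to\infty$. Therefore $0<P_n\le R_n^r\le E_n\le1$.

Every kernel is a mixture of the uniform densities on its level sets $V_y:=\{K>y\}$:

$$K=\int_0^\infty U_{V_y}\,w(dy),\qquad w(dy):=|V_y|\,dy. \tag{2.2}$$

**Lemma 2.2** *If $\|K\|^2\le W$, then $w\{y:|V_y|\ge1/(4W)\}\ge1/2$.*

**Proof.** The remaining level sets are nested, so their union $V$ has measure at most $1/(4W)$. Their total weight is at most $\int_VK\le\|K\|\,|V|^{1/2}\le1/2$. □

Say that $K$ has *at most $m$ modes* if each $V_y$, $y>0$, agrees almost everywhere with a union of at most $m$ intervals. Let $Q_n^m(f)$ be the infimum of $J_n(K)/\|f\|^2$ over such kernels.

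**Theorem 2.1** *For all $f$, $n$ and $m$, we have $Q_n^m\le E_n\lesssim m^{4/5}Q_n^m$.*

**Proof.** The first inequality is immediate. For an interval $I$ of length $\ell$,

$$1-\operatorname{Re}\Phi_{U_I}(t)\ge1-\Big|\frac{\sin\pi\ell t}{\pi\ell t}\Big|\gtrsim\min(1,\ell^2t^2).$$

Let $K$ have at most $m$ modes, and put $W=\|K\|^2$. If $|V_y|\ge1/(4W)$, then intervals of length at least $1/(8mW)$ make up at least half of $V_y$. By (2.2) and Lemma 2.2,

$$1-\operatorname{Re}\Phi_K(t)\gtrsim\min\{1,t^2/(mW)^2\}.$$

Taking $h=m^{-4/5}/W$ in (2.1) gives $G_n(e_h)\lesssim m^{4/5}G_n(K)$. Now apply Lemma 2.1. □

In particular, $E_n\asymp R_n^0\asymp Q_n^1$. Up to an absolute constant, the Epanechnikov kernel is as good as any unimodal kernel, for every density and sample size.

## 3 The Multimodal Problem

We begin with three elementary facts. First, a symmetric kernel $K$ supported in a set $S$ satisfies

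$$0\le1-\Phi_K(t)\le2\pi^2\sup_{x\in S}\langle tx\rangle^2. \tag{3.1}$$

Second, for a positive integer $l$,

$$\langle iu\rangle\le\tfrac14\ \text{ for }i=1,\dots,l\quad\Longrightarrow\quad\langle u\rangle\le\frac1{4l}. \tag{3.2}$$

Indeed, otherwise the first multiple of $\langle u\rangle$ to exceed $1/4$ would occur at some $i\le l$ and would be at most $1/2$.

The third fact is the standard bound on the size of a Bohr set (Tao and Vu, 2006, Chapter 4). For $0<\lambda\le1$, let $S_\lambda$ be the comb (1.2) with $h$ and all $\rho_j$ multiplied by $\lambda$.

**Lemma 3.1** *A comb of rank $r$ satisfies $|S_\lambda|\ge(\lambda/3)^{r+1}|S|$ and $|S|\gtrsim h\rho_1\cdots\rho_r$.*

**Proof.** Let $\lambda_0,\dots,\lambda_r\in(0,1]$. Divide $[-h,h]$ into at most $3/\lambda_0$ intervals of length at most $\lambda_0h$. Divide each arc $[-\rho_j,\rho_j]$ modulo $1$ into at most $3/\lambda_j$ arcs of length at most $\lambda_j\rho_j$. This partitions $S$ into cells, one of which has measure at least $|S|\prod_{j=0}^r(\lambda_j/3)$. Differences of points in that cell lie in the comb with parameters $\lambda_0h$ and $\lambda_j\rho_j$.

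The first claim follows by taking all $\lambda_j=\lambda$. For the second, start from the comb whose radii all equal $1/2$, and take $\lambda_0=1$ and $\lambda_j=2\rho_j$. □

Now let $K$ be any kernel, and define

$$d(t):=\{1-\operatorname{Re}\Phi_K(t)\}^{1/2},\qquad A(\delta):=\{t:d(t)\le\delta\}.$$

Because $\sqrt2\,d(t)$ is the norm of $1-e^{2\pi itx}$ in $L^2(K(x)dx)$, the function $d$ is subadditive. It is also even and continuous, vanishes only at $0$, and tends to $1$ at infinity. Thus, for $0<\delta<1$, the set $A(\delta)$ is a compact symmetric neighborhood of $0$, and

$$A(\delta)+A(\delta')\subseteq A(\delta+\delta').$$

Write $kA$ for the $k$-fold sum $A+\dots+A$. Besides Minkowski's second theorem and the inequality $|kA|\ge k|A|$ for compact $A\subset\mathbb R$, we use two published results.

**(K)** (Kneser, 1956.) *Nonempty compact subsets $Y,Z$ of a circle of length $L$ satisfy $|Y+Z|\ge\min(L,|Y|+|Z|)$.*

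**(NV)** (Nguyen and Vu, 2011, Theorem 3.2.) *For each $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $X\subset\mathbb Z$ be finite, with $0\in X$ and $\#(kX)\le k^\gamma\#X$ for some integer $k\ge2$. Then, for some $q$, the set $X$ lies in a progression*

$$\Big\{\sum_{i=1}^qv_ig_i:\ v_i\in\mathbb Z,\ |v_i|\le N_i\Big\}\qquad\text{with}\qquad\prod_{i=1}^q(2N_i+1)\le C_\gamma k^{-q}\,\#(kX).$$

**Lemma 3.2** *For each $r\ge0$ there is a constant $c_r>0$ with the following property. Let $k\ge2$ be an integer, let $\delta=1/(6k)$, and suppose that*

$$|A(1/2)|\le c_rk^{r+2}|A(\delta)|. \tag{3.3}$$

*Then there are $L>0$, $M_1,\dots,M_r\ge1$ and real $\omega_1,\dots,\omega_r$ such that*

(a) *every $t\in A(\delta)$ has the form $s+\sum_jm_j\omega_j$, with $|s|\le L$ and integers $|m_j|\le M_j$;*

(b) *$LM_1\cdots M_r\lesssim|A(1/2)|/k$.*

**Proof.** We first treat $r=0$, by a projection argument like that of Ruzsa (1991). Put $A=A(\delta)$ and $L=\max A$. Since $A\subseteq[-L,L]$, its image in $\mathbb R/L\mathbb Z$ has measure at least $|A|/2$. By (K), the image of $kA$ has measure at least $\min(L,k|A|/2)$.

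As $0,\pm L\in A$, the set $2kA$ contains $kA+jL$ for every integer $|j|\le k$. Since also $2kA\subseteq A(1/2)$,

$$|A(1/2)|\ge|2kA|\ge\min(2kL,\ k^2|A|).$$

With $c_0=1/2$, condition (3.3) forces $2kL\le|A(1/2)|$.

Now let $r\ge1$. Choose $\eta>0$ with $[-\eta,\eta]\subseteq A(\delta)$, and let

$$X:=\{j\in\mathbb Z:\ j\eta\in A(2\delta)\}.$$

This set is finite and contains $0$ and $1$. Each point of $A(\delta)$ is within $\eta/2$ of a point $j\eta$ with $j\in X$, so $|A(\delta)|\le\eta\,\#X$. For $j\in kX$, the interval $[j\eta,(j+1)\eta)$ lies in $A((2k+1)\delta)\subseteq A(1/2)$. Hence

$$\eta\,\#(kX)\le|A(1/2)|,\qquad \#(kX)\le c_rk^{r+2}\#X .$$

Choose $c_r<\min(1,1/C_{r+2})$ and apply (NV) with $\gamma=r+2$. Since the progression contains $X$, we get $1\le C_{r+2}c_rk^{r+2-q}$, and so $q\le r+1$. After discarding any indices with $N_i=0$, we have $1\le q\le r+1$, all $N_i\ge1$, and

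$$\eta N_1\cdots N_q\lesssim|A(1/2)|/k. \tag{3.4}$$

It remains to trade one generator for the continuous variable $s$. Write $1=\sum a_ig_i$ with integers $|a_i|\le N_i$, numbered so that $|a_q|/N_q$ is largest. Let $\Gamma:=\{z\in\mathbb Z^q:z\cdot a=0\}$. Dropping the last coordinate identifies $\Gamma$ with a sublattice of $\mathbb Z^{q-1}$ of index at most $|a_q|$.

Apply Minkowski's second theorem to the norm $\max_{i<q}N_i|z_i|$. It gives linearly independent $z^1,\dots,z^{q-1}\in\Gamma$ whose norms have product at most $|a_q|N_1\cdots N_{q-1}$. By the choice of numbering, every $z\in\Gamma$ satisfies $N_q|z_q|\le\sum_{i<q}N_i|z_i|$. Therefore the numbers $M_j:=\sum_{i\le q}N_i|z_i^j|\ge1$ satisfy

$$M_1\cdots M_{q-1}\lesssim|a_q|N_1\cdots N_{q-1}. \tag{3.5}$$

The linear form $v\mapsto\eta(\sum_iv_ig_i-v_q/a_q)$ on $\mathbb R^q$ vanishes at $a$. It therefore equals $\sum_j\omega_j\,(z^j\cdot v)$ for some real $\omega_j$.

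Given $t\in A(\delta)$, write $t=u+\eta\sum v_ig_i$ with $|u|\le\eta/2$ and integers $|v_i|\le N_i$. Then (a) holds with

$$m_j=z^j\cdot v,\qquad s=u+\eta v_q/a_q,\qquad L=2\eta N_q/|a_q|.$$

Statement (b) follows from (3.4) and (3.5). For $q\le j\le r$, take $\omega_j=0$ and $M_j=1$. □

The next lemma replaces an arbitrary kernel by one supported on a comb.

**Lemma 3.3** *Let $\|f\|=1$, and suppose that $G_n(K)\le G$ for some kernel $K$. Then $nG^{5/4}\gtrsim1$. Moreover, for each $r$ there are an integer $k\asymp(nG^{5/4})^{1/(r+1)}$ and a comb $S$ of rank $r$ such that*

$$\frac1{|S|}\lesssim\frac{nG}k\qquad\text{and}\qquad B(K')\lesssim k^4G$$

*for every symmetric kernel $K'$ supported in $S$.*

**Proof.** On $A(1/2)$ we have $|\Phi_K|\ge3/4$, so

$$|A(1/2)|\le\tfrac{16}9\|K\|^2\le2nG. \tag{3.6}$$

Put $\delta_0=(2G)^{1/4}$. Since $\int d^4\,d\mu\le B(K)\le G$, Markov's inequality gives $|A(\delta_0)|\ge\mu(A(\delta_0))\ge1/2$. Adding $\lfloor\delta/\delta_0\rfloor$ copies of this set, we obtain

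$$|A(\delta)|\ge\frac{\delta}{4\delta_0}\qquad(\delta_0\le\delta<1). \tag{3.7}$$

If $\delta_0\le1/2$, then (3.6) and (3.7) show that $nG^{5/4}\gtrsim1$. Otherwise $G>1/32$, and the same conclusion holds.

Let $k$ be the least integer with $k\ge2$ and $c_rk^{r+1}\ge60nG^{5/4}$, and put $\delta=1/(6k)$. If $\delta<\delta_0$, then $k^4G\gtrsim1$. Since $B(K')\le4$ always, any sufficiently long symmetric interval will serve as $S$.

Suppose that $\delta\ge\delta_0$. By (3.6) and (3.7),

$$\frac{|A(1/2)|}{|A(\delta)|}\le48knG\delta_0\le60knG^{5/4}\le c_rk^{r+2},$$

so Lemma 3.2 applies. Let $S$ be the comb with frequencies $\omega_j$ and

$$h=\frac1{4(r+1)L},\qquad\rho_j=\frac1{4(r+1)M_j}.$$

Lemma 3.1, Lemma 3.2(b) and (3.6) give $1/|S|\lesssim nG/k$. By Lemma 3.2(a), $\langle tx\rangle\le1/4$ whenever $t\in A(\delta)$ and $x\in S$.

We claim that

$$\langle tx\rangle\le3k\,d(t)\qquad\text{for all } t\in\mathbb R,\ x\in S. \tag{3.8}$$

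This is clear if $t=0$ or $d(t)>\delta$. Otherwise put $l=\lfloor\delta/d(t)\rfloor$. The points $t,2t,\dots,lt$ lie in $A(\delta)$, so (3.2) gives $\langle tx\rangle\le1/(4l)\le d(t)/(2\delta)$, which is (3.8).

By (3.1) and (3.8), $0\le1-\Phi_{K'}\le18\pi^2k^2d^2$. Squaring and integrating against $\mu$ completes the proof. □

**Theorem 3.1** *For every square-integrable density $f$, every $n\ge1$ and every $r\ge0$,*

$$P_n\gtrsim n^{-4/5},\qquad E_n\lesssim n^4P_n^6,\qquad R_n^r\lesssim P_n(n^4P_n^5)^{1/(r+1)}.$$

**Proof.** Assume $\|f\|=1$. By Lemma 2.1, we may apply Lemma 3.3 with $G=7P_n$. This gives the first inequality. It also gives $G_n(U_S)\lesssim k^4G+G/k\lesssim k^4G$, which is the third. When $r=0$, the comb is an interval $[-h,h]$, and using $e_h$ in place of $U_S$ gives the second. □

## 4 Least Favorable Densities

Let $f_0(x):=(\sin\pi x/\pi x)^2$, whose characteristic function is $\Phi_0(t)=(1-|t|)_+$. All of our examples have the form

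$$f(x)=f_0(x)\Big\{1+\sum_i\epsilon_i\cos2\pi\omega_ix\Big\}, \tag{4.1}$$

where $\epsilon_i\ge0$, $\sum\epsilon_i\le1$, and the frequencies $\omega_i\ge2$ are at least $2$ apart. Such an $f$ is a bounded continuous density, with

$$\mu(dt)=\Big[\Phi_0(t)^2+\frac14\sum_i\epsilon_i^2\{\Phi_0(t-\omega_i)^2+\Phi_0(t+\omega_i)^2\}\Big]dt. \tag{4.2}$$

In particular, $2/3\le\|f\|^2\le1$, so normalization affects only constants.

The main difficulty is to rule out all kernels of rank $r$ at once, whatever their frequencies.

**Lemma 4.1** *Let $M\ge6^{r+2}n$ be an integer and let $0<\epsilon\le1$. Suppose that the frequencies in (4.1) include $M,M^2,\dots,M^{r+1}$, each with coefficient $\epsilon/(r+1)$. Then $R_n^r(f)\gtrsim\epsilon^2$.*

**Proof.** Put $\xi_0=0$ and $\xi_j=M^j$ for $1\le j\le r+1$. Let $\nu$ be the probability measure with density proportional to $\sum_{j=0}^{r+1}\Phi_0(t-\xi_j)^2$. By (4.2), $\mu\gtrsim\epsilon^2\nu$. Define $D\ge0$ by

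$$D(x)^2:=\int(1-\cos2\pi tx)\,\nu(dt)=\frac1{r+2}\sum_{j=0}^{r+1}\{1-g(x)\cos2\pi\xi_jx\},$$

where $g=\frac32f_0*f_0$. Like $d$, the function $D$ is even and subadditive.

Since $g$ is the characteristic function of the density $\frac32\Phi_0^2$, we have $0\le g\le1$ and $\sup_{|x|>1/4}g(x)<1$. Hence there is a $\kappa>0$, depending only on $r$, such that

$$D(x)\le\kappa\quad\Longrightarrow\quad|x|\le\tfrac14\ \text{ and }\ \langle M^jx\rangle\le\tfrac14\ \text{ for }j=1,\dots,r+1. \tag{4.3}$$

We claim that every comb $S$ of rank $r$ with $|S|\ge1/(4n)$ satisfies

$$\int(1-\Phi_{U_S})\,d\nu=\frac1{|S|}\int_SD^2\ \ge\ \Big(\frac{\kappa}{2\cdot6^{r+1}}\Big)^2. \tag{4.4}$$

Suppose not. For $x,y\in S_{1/2}$ we have $x+y\in S$ and $D(y)\le D(x+y)+D(x)$. Averaging over $x$, and using Lemma 3.1 and the Cauchy–Schwarz inequality, we find that

$$D(y)\le\frac{2\cdot6^{r+1}}{|S|}\int_SD\le\kappa\qquad(y\in S_{1/2}).$$

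Now let $y\in S_{1/(2M)}$. Then $y,2y,\dots,My$ lie in $S_{1/2}$. By (4.3) and (3.2),

$$|My|\le\tfrac14,\qquad\langle M^jy\rangle\le\frac1{4M}\quad(j=1,\dots,r+1).$$

If $|M^jy|\le1/4$ for some $1\le j\le r+1$, it follows that $|M^{j+1}y|\le1/4$. By induction, $|y|\le1/(4M^{r+2})$. Together with Lemma 3.1, this gives

$$\frac{1}{4n(6M)^{r+1}}\le|S_{1/(2M)}|\le\frac1{2M^{r+2}}.$$

Thus $M\le2\cdot6^{r+1}n$, contrary to hypothesis. This proves (4.4).

Finally, let $K$ have rank $r$. If $\|K\|^2>n$, then $G_n(K)>1$. Otherwise (2.2), Lemma 2.2 and (4.4) give $\int(1-\Phi_K)\,d\nu\gtrsim1$. Then $B(K)\gtrsim\epsilon^2$ by the Cauchy–Schwarz inequality. □

**Theorem 4.1** *Let $r\ge0$, $n\ge1$ and $n^{-4/5}\le p\le n^{-4/(r+6)}$. There is a density of the form (4.1) for which*

$$P_n\asymp R_n^{r+1}\asymp p,\qquad R_n^r\asymp p\,(n^4p^5)^{1/(r+1)}.$$

*Consequently,*

$$\sup_f\frac{R_n^r}{P_n}\asymp\sup_f\frac{R_n^r}{R_n^{r+1}}\asymp n^{4/(r+6)},\qquad\sup_f\frac{E_n}{P_n}\asymp n^{2/3}.$$

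**Proof.** Put $\epsilon^2=p(n^4p^5)^{1/(r+1)}$, which lies in $[p,1]$. Let $f$ have exactly the frequencies and coefficients of Lemma 4.1, with $M=6^{r+2}n$. Then $R_n^r\gtrsim\epsilon^2$.

Let $S$ be the comb of rank $r+1$ with these frequencies, with $h=p^{1/4}$, and with all radii equal to $\rho=\frac12(p/\epsilon^2)^{1/4}$. For $x\in S$, we have $\langle tx\rangle\le h$ if $|t|\le1$, and $\langle tx\rangle\le h+\rho$ if $|t\pm M^j|\le1$. By (3.1), (4.2) and Lemma 3.1,

$$B(U_S)\lesssim h^4+\epsilon^2(h+\rho)^4\lesssim p,\qquad\frac1{n|S|}\lesssim\frac1{nh\rho^{r+1}}\asymp p .$$

Hence $P_n\le R_n^{r+1}\lesssim p$. Theorem 3.1 now gives

$$\epsilon^2\lesssim R_n^r\lesssim P_n(n^4P_n^5)^{1/(r+1)}\lesssim\epsilon^2,$$

which proves the first assertion.

Taking $p=n^{-4/(r+6)}$ gives the lower bounds on the suprema. For the upper bounds, use Theorem 3.1 when $P_n\le n^{-4/(r+6)}$, and $R_n^r\le1$ otherwise. The statement about $E_n$ is the case $r=0$, since $E_n\asymp R_n^0$. □

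We can also determine what a given number of modes is worth.

**Theorem 4.2** *For all $m,n\ge1$, we have $\sup_fE_n/Q_n^m\asymp\min(m^{4/5},n^{2/3})$.*

**Proof.** The upper bound follows from Theorems 2.1 and 4.1. The ratio is at least $1$ and is nondecreasing in $m$, so for the lower bound we may assume $10\le m\le n^{5/6}$.

Let $f(x)=f_0(x)(1+\cos2\pi\omega x)$ with $\omega=mn^{1/6}/5$. The comb with frequency $\omega$ and $h=2\rho=n^{-1/6}$ consists of at most $2\omega h+2\le m$ intervals. The calculation in the preceding proof gives $Q_n^m\lesssim n^{-2/3}$. On the other hand, by (2.1),

$$E_n\gtrsim\inf_{h>0}\Big\{\min(1,h^4\omega^4)+\frac1{nh}\Big\}\gtrsim\Big(\frac\omega n\Big)^{4/5}\asymp m^{4/5}n^{-2/3}.\qquad\square$$

For the density of Theorem 4.1 with $r=0$ and $p=n^{-2/3}$, Theorem 2.1 shows that every kernel whose risk is within a factor of two of the optimum has $\gtrsim n^{5/6}$ modes.

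## 5 Rates of Convergence

We now fix $f$ and let $n$ grow. Constants implied by $O(\cdot)$ may depend on $f$. If $P_n=O(n^{-\alpha})$, then Theorem 3.1 gives $E_n=O(n^{4-6\alpha})$. One can do better by applying Lemma 3.3 at a larger sample size.

**Theorem 5.1** *Let $2/3\le\alpha\le4/5$, and put*

$$\beta:=\frac{24\alpha-16}{25\alpha-16}.$$

(i) *If $f$ is a square-integrable density with $P_n(f)=O(n^{-\alpha})$, then $E_n(f)=O(n^{-\beta})$.*

(ii) *For every positive sequence $b_n\to0$, there is a bounded continuous density $f$ such that $P_n(f)\le R_n^1(f)=O(n^{-\alpha})$, but $E_n(f)\ge b_nn^{-\beta}$ for infinitely many $n$.*

**Proof.** Assume $\|f\|=1$. Apply Lemma 3.3 at sample size $N$, with $r=0$ and $G$ a suitable constant multiple of $N^{-\alpha}$. Then $k$ is of order $N^{1-5\alpha/4}$, and we obtain a bandwidth $h$ with

$$1/h=O(N^{\alpha/4}),\qquad B(e_h)=O(N^{4-6\alpha}).$$

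Using this bandwidth at sample size $n$ gives $E_n=O(N^{4-6\alpha}+N^{\alpha/4}/n)$. The choice $N=\lceil n^{4/(25\alpha-16)}\rceil$ proves (i).

To prove (ii), put $\tau=6-4/\alpha\in[0,1]$, so that $\beta=4\tau/(1+4\tau)$. Let $\omega_0=1$. For $j\ge1$, choose $\omega_j\ge4\omega_{j-1}$ as specified below, and put

$$\gamma_j=2^{-j}/\omega_{j-1},\qquad\epsilon_j=(\gamma_j\omega_j^{-\tau})^2 .$$

Then $\epsilon_1\le1/4$ and $\epsilon_{j+1}\le\epsilon_j/4$. Define $f$ by (4.1), summing over $j\ge1$.

Given a large $n$, put $p=n^{-\alpha}$, so that $1/n=p^{(6-\tau)/4}$. Let $j$ be the last index with $\epsilon_j^2\ge p$. The later frequencies contribute $\lesssim p$ to $B(K)$ for every kernel $K$. There are two cases.

If $p\ge\omega_j^{-4}$, let $S$ be the comb with frequency $\omega_j$ and

$$h=p^{1/4}/\omega_{j-1},\qquad\rho=\tfrac12(p/\epsilon_j^2)^{1/4}.$$

By (3.1) and Lemma 3.1,

$$B(U_S)\lesssim(h\omega_{j-1})^4+\epsilon_j^2(h+\rho)^4+p\lesssim p,\qquad
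\frac1{n|S|}\lesssim\frac{\omega_{j-1}\epsilon_j^{1/2}}{np^{1/2}}\le\omega_j^{-\tau}p^{1-\tau/4}\le p .$$

If $p<\omega_j^{-4}$, use $e_h$ with $h=p^{1/4}\omega_j^{\tau-1}$. Since $\epsilon_i^2\omega_i^4=\gamma_i^4\omega_i^{4(1-\tau)}$,

$$B(e_h)\lesssim h^4\Big(1+\sum_{i\le j}\epsilon_i^2\omega_i^4\Big)+p\lesssim p,\qquad
\frac1{nh}=\omega_j^{1-\tau}p^{(5-\tau)/4}\le p .$$

In both cases $R_n^1\lesssim n^{-\alpha}$.

Now let $n_j=\lceil\omega_j^{1+4\tau}\rceil$. Considering $h\ge1/\omega_j$ and $h<1/\omega_j$ separately in (2.1), we obtain

$$E_{n_j}\gtrsim\min(\epsilon_j^2,\ \omega_j/n_j)\gtrsim\gamma_j^4\omega_j^{-4\tau}\ge\gamma_j^4n_j^{-\beta}.$$

The number $\gamma_j$ is determined before $\omega_j$ is chosen. We may therefore take $\omega_j$ so large that $b_{n_j}\le\gamma_j^4/j$, and (ii) follows. □

Thus the rate $n^{-4/5}$ passes intact from arbitrary nonnegative kernels to the Epanechnikov kernel. The rate $n^{-3/4}$ guarantees only $n^{-8/11}$, and the rate $n^{-2/3}$ guarantees no rate at all. There is a similar threshold at every rank.

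**Theorem 5.2** *Fix $r\ge0$. If $P_n(f)=O(n^{-\alpha})$ with $\alpha>4/(r+6)$, then $R_n^r(f)=O(n^{-((r+6)\alpha-4)/(r+1)})$. On the other hand, for every positive sequence $b_n\to0$, there is a bounded continuous density with $R_n^{r+1}=O(n^{-4/(r+6)})$ and $R_n^r\ge b_n$ for infinitely many $n$.*

**Proof.** The first assertion follows from Theorem 3.1. For the second, start with $\Omega_0=1$ and put $\epsilon_j=4^{-j}\Omega_{j-1}^{-2}$. Choose an integer $n_j\ge\Omega_{j-1}$ with $b_{n_j}\le\epsilon_j^2/j$, and set $M_j=6^{r+2}n_j$ and $\Omega_j=M_j^{r+1}$.

Let $f$ have the form (4.1), with a block of frequencies $M_j,\dots,M_j^{r+1}$ and coefficients $\epsilon_j/(r+1)$ for each $j\ge1$. By Lemma 4.1, $R_{n_j}^r\gtrsim\epsilon_j^2$, which exceeds $b_{n_j}$ by an unbounded factor.

Given a large $n$, put $p=n^{-4/(r+6)}$, and let $j$ be the last index with $\epsilon_j^2\ge p$. Let $S$ be the comb with the frequencies of block $j$, with $h=p^{1/4}/\Omega_{j-1}$, and with radii $\frac12(p/\epsilon_j^2)^{1/4}$. As in the first case of the preceding proof, $B(U_S)\lesssim p$. Moreover,

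$$\frac1{n|S|}\lesssim\frac{\Omega_{j-1}\epsilon_j^{(r+1)/2}}{np^{(r+2)/4}}\le p .$$

Hence $R_n^{r+1}\lesssim p$. □

## 6 Discussion

The usual advice that kernel shape matters little is correct within the unimodal class, up to an absolute constant and with no smoothness assumption. It also holds, up to a constant, among all nonnegative kernels when the optimal relative risk is of order $n^{-4/5}$. Away from that order, the possible loss grows as the fifth power of $n^{4/5}P_n$, until it reaches $n^{2/3}$. Each additional periodicity reduces the worst loss by a power of $n$, but no fixed number of them makes it bounded.

These results compare kernels chosen with knowledge of $f$, and do not address selection from data. They concern the $L^2$ criterion on the line, and the densities that show sharpness are highly oscillatory. We have not determined the best constants, nor the exact exponent for a fixed density when $r\ge1$. It would also be of interest to know how fast $r$ must grow with $n$ for $\sup_fR_n^r/P_n$ to remain bounded.
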